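\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A convergence dichotomy for the splitting proximal point method in Nash-Cournot models with affine prices and nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

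\maketitle

\begin{abstract}
With a homogeneous commodity and an affine price, the splitting proximal point method finds a stationary point of a Nash-Cournot model whatever the smooth costs are. We determine exactly when this remains true for differentiated products, for single-product firms with affine prices and compact strategy intervals. Every irreducible component of the interaction matrix must be either \textit{potential} or \textit{cooperative} up to sign changes. In that case, for all costs with Lipschitz derivatives, every starting point and almost all price intercepts, the smallest residual along the iterates tends to zero with the proximal parameter. For every other matrix there are polynomial costs, and open sets of intercepts and starting points, for which the iterates stay away from all stationary points whenever the proximal parameters are small. For irreducible matrices we also obtain a converse to the convergence theorems for gradient and cooperative systems of the form $\dot x_i=(Ax)_i-\psi_i(x_i)$.
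\end{abstract}

\section{Introduction}\label{sec:intro}
In a Nash-Cournot model with affine prices, the firms interact only through a matrix of cross-price slopes, and each of them has its own production cost. Economies of scale make these costs nonconvex. One would therefore like a solution method whose convergence can be read off from the matrix, with no assumption on the shape of the costs.

Quoc and Muu \cite{Quoc2011} gave such a method for a homogeneous commodity. Their splitting proximal point algorithm linearizes the costs at each iteration and reaches a residual $O(1/\sqrt{k})$ in $k$ steps. The proof uses a potential function, which exists because the matrix is symmetric. With differentiated products the symmetry is usually lost. In this paper we ask for which matrices the method still works for all costs.

Two sufficient structures are classical for related dynamics. The first is symmetry up to positive weights. It gives the weighted potential games of Monderer and Shapley \cite{Monderer1996} and underlies the Lyapunov functions of Cohen and Grossberg \cite{Cohen1983} and Hopfield \cite{Hopfield1984}. The second is nonnegativity up to sign changes. It gives supermodular games \cite{Milgrom1990,Topkis1979} and cooperative systems, for which Hirsch \cite{Hirsch1985} proved, in the irreducible case, that almost every bounded trajectory approaches the equilibria. Discrete time is treated in \cite{Polacik1992}, and cascades in \cite{Hirsch1989}. Other convergence conditions, such as those in \cite{Parise2019}, restrict the curvature of the payoffs.

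The negative results known to us concern special cases. Smale \cite{Smale1976} embedded arbitrary dynamics in competitive systems, but he was free to choose the interactions. Oscillations have been studied for cyclic feedback \cite{MalletParet1990} and for certain nearly symmetric neural networks \cite{DiMarco2002}. Bayer, Kozics and Sz\H{o}ke \cite{Bayer2023} gave best-response cycles for particular directed networks, together with sufficient conditions for convergence. Neary \cite{Neary2026} characterized the graphs on which all binary games of strategic substitutes have a pure equilibrium, which is a question of existence. We know of no earlier necessary and sufficient condition for convergence on a given matrix.

We prove that the two classical structures, and their cascades, are the only ones (Theorem \ref{th:main}). The firms have one product each and compact strategy intervals, and the proximal parameter is small. If each irreducible component has one of the two structures, the method finds approximate stationary points for almost all price intercepts. Otherwise some polynomial costs make it fail on an open set of data. The second statement is the main contribution. It cannot be obtained by letting a stable stationary point undergo a Hopf bifurcation, since some of the matrices concerned admit no such bifurcation. We start instead from a periodic orbit that may be highly unstable, and change the costs on short intervals so that the firms are resynchronized once per period.

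Section \ref{sec:MVIP} sets up the model and the method. Section \ref{sec:good} proves convergence for the two structures. Section \ref{sec:mixed} derives algebraic properties of the remaining matrices. These are used in Section \ref{sec:trap} to build the bad costs and to prove the main theorem. The last section contains two examples.

\section{Mixed variational inequality formulation}\label{sec:MVIP}
There are $n$ firms. Firm $i$ chooses its output $x_i$ in a compact interval $C_i$ of positive length and earns
\begin{equation}\label{eq:profit}
f_i(x):=x_i\Big(\alpha_i-\sum_{j=1}^n\beta_{ij}x_j\Big)-h_i(x_i).
\end{equation}
Here $\beta_{ii}>0$, the cross-price slopes $\beta_{ij}$ are real numbers, and the cost $h_i$ has a Lipschitz derivative on $C_i$. The model of \cite{Quoc2011} has $\beta_{ij}=\beta$ for all $i,j$.

Let $C:=C_1\times\dots\times C_n$, $h(x):=\sum_ih_i(x_i)$ and $B:=\diag(2\beta_{ii})$, and let $\tilde B$ be the off-diagonal part of $(\beta_{ij})$. With $\varphi(x):=\frac12x^TBx+h(x)$, the Nash equilibria are the points $x^*\in C$ such that
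\begin{equation}\label{eq:MVIP}
(\tilde Bx^*-\alpha)^T(y-x^*)+\varphi(y)-\varphi(x^*)\geq0\quad\text{for all }y\in C.
\end{equation}
We call $A=(a_{ij}):=-\tilde B$ the \textit{interaction matrix}. Its diagonal is zero. The marginal profits are
\begin{equation}\label{eq:g}
g_i(x):=\alpha_i+(Ax)_i-\psi_i(x_i),\qquad\psi_i(s):=2\beta_{ii}s+h_i'(s).
\end{equation}
We write $\psi(x):=(\psi_i(x_i))_i$. Throughout, $\norm{\cdot}$ is the maximum norm or the induced matrix norm, vector inequalities are componentwise, and $\Pi$ denotes projection. A point $x\in C$ is \textit{stationary} for \eqref{eq:MVIP} if its \textit{residual}
\[
r(x):=\norm{x-\Pi_C(x+g(x))}
\]
is zero.

Given $x^0\in C$ and a parameter $c>0$, the splitting proximal point method of \cite{Quoc2011} takes as $x^{k+1}$ the solution of
\[
\min\Big\{\tfrac12y^TBy+(\tilde Bx^k-\alpha+\nabla h(x^k))^Ty+\tfrac1{2c}\norm{y-x^k}_2^2~\Big|~y\in C\Big\}.
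\]
(In \cite{Quoc2011}, $h$ enters with the opposite sign, which is immaterial when $h$ is arbitrary.) The problem is separable, and its solution is
\begin{equation}\label{eq:step}
x_i^{k+1}=\Pi_{C_i}\big(x_i^k+\hat c_i\,g_i(x^k)\big),\qquad\hat c_i:=\frac{c}{1+2c\beta_{ii}}.
\end{equation}
The parameter is constant unless we say otherwise. For small $c$ we have $c/2\leq\hat c_i\leq c\leq1$, and hence
\begin{equation}\label{eq:res_step}
r(x^k)\leq\frac2c\norm{x^{k+1}-x^k}.
\end{equation}
A \textit{sign change} is a substitution $x_i\mapsto\sigma_ix_i$ with $\sigma_i=\pm1$. It replaces $a_{ij}$ by $\sigma_i\sigma_ja_{ij}$ and preserves the residual and the form of \eqref{eq:g} and \eqref{eq:step}.

We need some standard facts on differential inclusions $\dot x\in F(x)$ (see \cite{Aubin1984,Filippov1988}). Let $F$ have a closed graph, convex values and at most linear growth. If its values are nonempty on all of $\R^n$, solutions exist and extend to all $t\geq0$. A \textit{$\kappa$-solution} is an absolutely continuous curve such that $(x(t),\dot x(t))$ is within distance $\kappa$ of the graph of $F$ for almost every $t$.
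\begin{itemize}
\item[(F1)] A sequence of $\kappa_j$-solutions on $[0,T]$, with $\kappa_j\to0$ and bounded initial values, has a subsequence that converges uniformly to a solution.
\item[(F2)] Let $S$ be a set of indices, and suppose that $v_i>0$ for all $v\in F(\bar x)$ and $i\in S$. Given a neighbourhood of $\bar x$, every solution that starts close enough to $\bar x$ reaches a point with $x_i>\bar x_i$ for all $i\in S$, within unit time and without leaving that neighbourhood.
\end{itemize}
Fact (F2) holds because, near $\bar x$, the velocities are bounded and their components in $S$ are bounded below by a positive number. When $\psi_i$ is piecewise continuous with finitely many jumps, we read $\dot x\in Ax-\psi(x)$ with the value of $\psi_i$ at a jump replaced by the closed interval between its one-sided limits.

\section{Potential and cooperative matrices}\label{sec:good}
The graph of $A$ has an arc $j\to i$ whenever $a_{ij}\neq0$, and this arc has the sign of $a_{ij}$. The matrix is \textit{irreducible} if the graph is strongly connected. The \textit{components} of $A$ are its principal submatrices on the strongly connected components of the graph.

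\begin{definition}
The matrix $A$ is \textit{potential} if there are weights $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. It is \textit{cooperative} if a sign change makes all its entries nonnegative. It is \textit{mixed} if it is irreducible and neither potential nor cooperative.
\end{definition}

If $A$ is potential, the function
\begin{equation}\label{eq:Phi}
\Phi(x):=\sum_i\pi_i\Big(\alpha_ix_i+\tfrac12x_i(Ax)_i-\beta_{ii}x_i^2-h_i(x_i)\Big)
\end{equation}
satisfies $\partial_i\Phi=\pi_ig_i$. If $A$ is cooperative, active constraints destroy the strong monotonicity used in \cite{Hirsch1985}. The next proof replaces it by an average over $\alpha$ and a comparison with a time-rescaled trajectory, in the spirit of \cite{Benilan1981}.

\begin{proposition}\label{pro:generic}
Suppose that every component of $A$ is potential or cooperative. Fix $C$, $h$ and $x^0\in C$. Then, for almost every $\alpha\in\R^n$,
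\begin{equation}\label{eq:success}
\lim_{c\downarrow0}\ \inf_{k\geq0}r(x^k)=0.
\end{equation}
\end{proposition}

\begin{proof}
Let $N_C$ be the outward normal cone. By \eqref{eq:step}, the quotient $(x_i^{k+1}-x_i^k)/\hat c_i$ is bounded and lies in $g_i(x^k)-N_{C_i}(x_i^{k+1})$. Apply (F1) with the cones truncated to a large cube. As $c\downarrow0$, the polygon through the points $(ck,x^k)$ converges on bounded intervals to the solution of
\[
\dot x\in g(x)-N_C(x),\qquad x(0)=x^0,
\]
which is unique since $N_C$ is monotone and $g$ is Lipschitz. It is thus enough to show that $\inf_tr(x(t))=0$ for almost every $\alpha$.

Let $\alpha$ be uniformly distributed in an arbitrary cube. For almost every $t$, $\dot x_i$ equals $0$ or $g_i(x)$. Let $L\geq1$ bound both $|g_i|$ and the Lipschitz constant of $t\mapsto g_i(x(t))$, for all $i$ and all $\alpha$ in the cube. If $r(x(t))=\varrho>0$, some coordinate moves with speed at least $\varrho/2$ during the next $\varrho/(2L)\leq1$ units of time. Therefore
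\begin{equation}\label{eq:res_speed}
r(x(t))^2\leq4L\int_t^{t+1}\norm{\dot x}.
\end{equation}
Call a nonnegative random function $y(t)$ \textit{negligible} if $T^{-1}\int_0^T\E\,y(t)\,dt\to0$. By \eqref{eq:res_speed}, it suffices to prove that $\norm{\dot x}$ is negligible, since then $\E\inf_tr(x(t))^2=0$.

Order the components so that each is influenced only by earlier ones, and argue by induction. On the index set $Z$ of a component,
\[
\dot x_Z\in\alpha_Z+v(t)+A_{ZZ}x_Z-\psi_Z(x_Z)-N_{C_Z}(x_Z).
\]
Here $v$ is bounded and does not depend on $\alpha_Z$, and $\norm{\dot v}$ is negligible.

Let $A_{ZZ}$ be potential, and form \eqref{eq:Phi} for this component. Along the trajectory, $\dot\Phi=\sum_{i\in Z}\pi_i(\dot x_i^2-v_i\dot x_i)$. Integration by parts gives
\[
\int_0^T\norm{\dot x_Z}^2=O\Big(1+\int_0^T\norm{\dot v}\Big).
\]
By the Cauchy-Schwarz inequality, $\norm{\dot x_Z}$ is negligible.

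Let $A_{ZZ}$ be cooperative, so that we may assume $A_{ZZ}\geq0$. A larger forcing term then gives a larger solution. Indeed, if $y$ has the smaller forcing and $\bar y$ the larger, Gronwall's inequality applies to $\sum_i(y_i-\bar y_i)_+$. Fix $W>0$, $\tau\in(0,1]$ and $t\geq W$. Let $\theta(s)=s$ on $[0,t-W]$, and let $\theta$ be affine on $[t-W,t]$ with $\theta(t)=t+\tau$. The curve $x_Z(\theta(s))$ solves the same inclusion with the forcing changed by at most
\[
\delta:=\frac{L\tau}{W}+\int_{t-W}^{t+1}\norm{\dot v}.
\]
Hence both $x_Z(t;\alpha_Z)$ and $x_Z(t+\tau;\alpha_Z)$ lie between $x_Z(t;\alpha_Z-\delta\one)$ and $x_Z(t;\alpha_Z+\delta\one)$. The number $\delta$ does not depend on $\alpha_Z$. The averages of these two bounds over $\alpha_Z$ differ by $O(\delta)$, because they are averages of one bounded function over two cubes whose symmetric difference has measure $O(\delta)$. So $\E|x_i(t+\tau)-x_i(t)|=O(\E\,\delta)$ for $i\in Z$. As $W$ is arbitrary, $|x_i(t+\tau)-x_i(t)|$ is negligible.

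On $[t,t+\tau]$, either $g_i$ keeps its sign and $x_i$ is monotone, or $|g_i|\leq L\tau$. Thus
\[
\int_t^{t+\tau}|\dot x_i|\leq|x_i(t+\tau)-x_i(t)|+L\tau^2.
\]
We divide by $\tau$, average, and let $\tau\to0$. This shows that $|\dot x_i|$ is negligible.
\end{proof}

For irreducible matrices one can keep $\alpha$ and $c$ fixed. In the cooperative case we then use the boundary condition
\begin{equation}\label{eq:inward}
g_i(x)\geq0\ \text{ if }x_i=\min C_i,\qquad g_i(x)\leq0\ \text{ if }x_i=\max C_i\qquad(x\in C).
\end{equation}
Part a) below is the argument of \cite{Quoc2011} with weights. Part b) rests on exponential separation, as does \cite{Polacik1992}.

\begin{proposition}\label{pro:irreducible}
Let $A$ be irreducible, fix $C$, $h$ and $\alpha$, and let $c>0$ be sufficiently small.
\begin{itemize}
\item[a)] If $A$ is potential, then $r(x^k)\to0$ for every $x^0\in C$.
\item[b)] If $A$ is cooperative, $h$ is twice continuously differentiable and \eqref{eq:inward} holds, then $\{x^k\}$ converges to a stationary point for almost every $x^0\in C$. The average over $x^0$ of $\min_{j<k}r(x^j)$ is $O(1/(ck))$.
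\end{itemize}
\end{proposition}

\begin{proof}
Put $\Delta^k:=x^{k+1}-x^k$. In case a), \eqref{eq:step} gives $g_i(x^k)\Delta_i^k\geq(\Delta_i^k)^2/c$. Since $\nabla\Phi$ is Lipschitz, $\Phi(x^{k+1})-\Phi(x^k)\geq\frac1{2c}\sum_i\pi_i(\Delta_i^k)^2$ for small $c$. Summing and using \eqref{eq:res_step} proves a).

In case b) we may assume $A\geq0$. Let $L$ bound all $|\psi_i'|$. For small $c$, the map $T(x):=x+\diag(\hat c_i)g(x)$ is order preserving, and by \eqref{eq:inward} it maps $C$ into itself. So $x^k=T^k(x^0)$ and $\Delta^{k+1}=J_k\Delta^k$, where $J_k\geq0$ is the average of the Jacobian $DT$ over $[x^k,x^{k+1}]$. By uniform continuity of the $\psi_i'$, we have $J_k\leq(1+c\epsilon_c)DT(x^k)$ entrywise, with $\epsilon_c\to0$ as $c\to0$. Therefore
\begin{equation}\label{eq:wk}
w^k:=J_{k-1}\cdots J_0\one\leq e^{c\epsilon_ck}\,DT^k(x^0)\one.
\end{equation}
Let $m:=\lceil1/c\rceil$. A product of $m$ consecutive $J_k$ lies between $(I+c(A/2-LI))^m$ and $(I+c(A+LI))^m$. Both tend to positive matrices, so the entries of the product lie in $[\vartheta,1/\vartheta]$ for some $\vartheta\in(0,1)$ independent of $c$.

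The vector of ratios $\Delta_i^k/w_i^k$ is multiplied at each step by a row-stochastic matrix. The product of $m$ of these, starting at step $k$, has $(i,j)$ entry at least $\vartheta^2w_j^k/\sum_lw_l^k$. Hence the difference between the largest and smallest ratio shrinks by the factor $1-\vartheta^2$ every $m$ steps. While $\Delta^k$ has entries of both signs, this difference bounds every ratio in absolute value. With \eqref{eq:wk} and $\norm{\Delta^0}=O(c)$, we get for such $k$ and small $c$
\[
\norm{\Delta^k}=O\big(c\,e^{-\vartheta^2ck/4}\,\norm{DT^k(x^0)\one}\big).
\]
The entries of $DT^k$ are nonnegative and $T^k(C)\subseteq C$, so their integrals over $C$ are bounded independently of $k$. Once $\Delta^k\geq0$ or $\Delta^k\leq0$, the sequence is monotone and its remaining length is at most the sum of the lengths of the $C_i$. Consequently $\int_C\sum_k\norm{\Delta^k}\,dx^0$ is bounded uniformly in $c$. Both claims follow from this and \eqref{eq:res_step}.
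\end{proof}

\section{Mixed matrices and their properties}\label{sec:mixed}
In this section $A$ is a \textit{minimal} mixed matrix, that is, none of its proper principal submatrices is mixed. We put $a:=\norm{A}$. Our aim is to find one sign change that serves two purposes. It must allow a linear oscillation in which all outputs increase at some instant (Lemma \ref{le:oscillation}). It must also allow a single firm to set the others in motion (Lemma \ref{le:signs}).

\begin{lemma}\label{le:cycle}
After renumbering, there is a directed cycle $1\to2\to\dots\to m\to1$ on a set $K$, with weights $\mu_k:=a_{k,k-1}\neq0$ (indices modulo $m$), of one of the following kinds.
\begin{itemize}
\item[a)] $m=n=2$ and $\mu_1\mu_2<0$. In this case we put $\gamma_1=\gamma_2:=0$.
\item[b)] $m\geq3$, no arc joins two nonconsecutive nodes of $K$, and the numbers $\gamma_k:=a_{k-1,k}/\mu_k$ satisfy $\gamma_k\geq0$ and $\prod_k\gamma_k<1$. Moreover, $a_{ij}a_{ji}\geq0$ for all $i,j\leq n$.
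\end{itemize}
\end{lemma}

\begin{proof}
A pair with $a_{ij}a_{ji}<0$ is mixed, and then minimality gives a). Suppose there is no such pair.

If some arc has no reverse arc, take a shortest directed cycle that contains such a one-way arc. Its length is at least three. A chord $i\to j$ would form a shorter cycle with the part from $j$ to $i$, so all arcs of that cycle would be two-way. Then $j\to i$ would be a chord as well, and the other part would also be two-way. This is impossible. So there is no chord, and $\prod_k\gamma_k=0$.

If all arcs are two-way, the ratios $a_{ji}/a_{ij}$ are positive. Their product along some cycle differs from $1$, for otherwise they would define weights $\pi_i$. A chord splits this product into the products for two shorter cycles, so a shortest such cycle has no chord. We orient it so that the product is less than $1$.
\end{proof}

\begin{lemma}\label{le:signs}
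After a sign change, the weights $\mu_k$ take both signs, and there are a partition $S\cup R$ of the firms, a firm $b\in S$, numbers $\lambda_i\geq10a$ for $i\in R$, and vectors $p>0$ and $q$ such that
\begin{equation}\label{eq:pq}
\begin{aligned}
&(Ap)_i=\lambda_ip_i,\quad(Aq)_i=\lambda_iq_i&&\text{for }i\in R,\\
&q_b=1,\qquad q_i=0,\quad(Aq)_i>0&&\text{for }i\in S\setminus\{b\}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Given $S\ni b$ and gains $t_i\in[0,1/(10a)]$ for $i\in R$, each vector $p_S$ has a unique extension with $p_i=t_i(Ap)_i$ on $R$. By the Neumann series, $p_i$ is a sum over the walks from $S$ to $i$ whose later nodes lie in $R$. Each walk contributes its initial value times the product of its arc weights and gains. Let $q$ be the extension of the unit vector at $b$. It suffices to arrange that
\begin{equation}\label{eq:goal}
p_b>0,\qquad p_i(Aq)_i>0\ \ (i\in S\setminus\{b\}),\qquad\mu_kp_{k-1}p_k\text{ takes both signs on }K.
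\end{equation}
Indeed, by irreducibility no $p_i$ vanishes identically as a rational function of $(t,p_S)$. A small perturbation therefore preserves \eqref{eq:goal} and makes all $t_i$ positive and all $p_i$ nonzero. We then take $\lambda_i:=1/t_i$ and change signs by $\sigma_i:=\operatorname{sign}p_i$.

Suppose that $\prod_k\mu_k<0$. Take $b=1$, $S=\{b\}$, $p_b=1$ and small generic gains. Then $\mu_2p_1p_2>0$, and the product of all the $\mu_kp_{k-1}p_k$ is negative. This gives \eqref{eq:goal}.

Now suppose that $\prod_k\mu_k>0$, so that Lemma \ref{le:cycle} b) applies. Let $\dist(i)$ be the length of a shortest directed path from $i$ to $K$. For each $i\notin K$ select an arc from $i$ to a node at distance $\dist(i)-1$. Following the selected arcs gives a path $P_i$ from $i$ to $K$, and we put $P_i=\{i\}$ for $i\in K$. Change signs so that the selected arcs and all arcs inside $K$ are positive.

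No negative arc joins two nodes of the same path $P_i$. Since the path is shortest, such an arc would point backwards. It would skip a node, because opposite arcs have the same sign, and so it would be one-way. The piece of $P_i$ between its ends would then be strongly connected and contain a one-way arc and a negative cycle. It would thus be mixed. It contains at most one node of $K$, which contradicts minimality.

Since $A$ is not cooperative, there is a negative arc $b\to j$. Choose it with $\dist(b)+\dist(j)$ minimal, and with $j\in K$ if the minimum allows this. Then $b\notin P_j$ and $j\notin P_b$. Put $W:=K\cup P_b\cup P_j$. We choose a node $k\in K$ as follows.
\begin{itemize}
\item[(i)] If $j\in K$, then $\dist(b)=1$, and $k$ is the end of $P_b$. Every negative arc inside $W$ has $b$ as an endpoint.
\item[(ii)] If $b\in K$, then $k:=b$. By the choice of $b\to j$, every negative arc inside $W$ points to $j$.
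\item[(iii)] If $b,j\notin K$, then $k$ is any node of $K$ other than the end of $P_j$. By the choice of $b\to j$, every negative arc inside $W$ joins $b$ and $j$.
\end{itemize}
In each case $k\notin P_j$. Let $S:=\{b,j,k\}$, with small positive gains on $W\setminus S$ and zero gains outside $W$. Then $(Aq)_j<0$, because the direct arc dominates. In case (i), $(Aq)_k>0$ for the same reason. In case (iii), $(Aq)_k>0$ because all contributing walks are positive, and one of them follows $P_b$ and then $K$.

Put $p_j:=-1$ and $p_k:=\delta$, and put $p_b:=\delta^2$ if $b\neq k$, where $\delta>0$ is small. The first two conditions in \eqref{eq:goal} hold. In all three cases, the walks that start at $j$ or $k$ and continue in $W\setminus S$ are positive. Let $K^-$ consist of the nodes of $K$ that equal $j$ or are reached from $j$ by such a walk. This set contains the end of $P_j$ but not $k$. The successor on $K$ of each of its nodes lies in $K^-\cup\{k\}$. Hence $K^-$ is a nonempty segment of $K$ that ends just before $k$, and the other nodes of $K\setminus\{k\}$ are reached from $k$ along $K$. For small $\delta$, we get $p<0$ on $K^-$ and $p>0$ on $K\setminus K^-$. So $p$ changes sign across exactly two of the $m\geq3$ arcs of the cycle, and \eqref{eq:goal} holds.
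\end{proof}

From now on we keep the signs given by Lemma \ref{le:signs}. Sign changes do not affect the $\gamma_k$.

\begin{lemma}\label{le:oscillation}
There are a real diagonal matrix $D$, a number $\omega>0$ and a complex vector $\xi$ such that $(A-D)\xi=\mathrm{i}\omega\xi$ and $\re\xi>0$.
\end{lemma}

\begin{proof}
We first work on $K$. For moduli $\rho_k>0$, the cyclic system
\[
w_k-\gamma_{k+1}w_{k+1}=\rho_k^2
\]
has a unique solution, and it is positive, since $\gamma_k\geq0$ and $\prod_k\gamma_k<1$. Put $s_k:=w_k/(\mu_k\rho_{k-1}\rho_k)$.

For each $j\in K$, the sum $\sum_ks_k$ can be given the sign of $\mu_j$. To see this, take $\rho_{j-1}=\delta^3$, $\rho_j=\delta$ and all other moduli equal to $1$, with $\delta$ small. If $\gamma_{j+1}>0$, then $|s_j|$ has order $\delta^{-4}$ and the other terms are $O(\delta^{-3})$. If $\gamma_{j+1}=0$, then $w_j=\delta^2$ and $w_{j-1}=O(\delta^2)$. In this case $|s_j|$ has order $\delta^{-2}$ and the other terms are $O(\delta^{-1})$.

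Since the $\mu_j$ take both signs, there is a segment of positive modulus vectors at whose ends $\sum_ks_k$ has opposite signs. For small $\omega>0$, the sum $\sum_k\arcsin(\omega s_k)$ therefore vanishes at some point of this segment. At that point there are angles $\theta_k=O(\omega)$ with $\sin(\theta_{k-1}-\theta_k)=\omega s_k$ for all $k$. The vector $\xi_k:=\rho_ke^{\mathrm{i}\theta_k}$ has positive real part, and
\[
\im\big(\bar\xi_k(A_{KK}\xi)_k\big)=\omega(w_k-\gamma_{k+1}w_{k+1})=\omega|\xi_k|^2.
\]
Thus $(A_{KK}-D)\xi=\mathrm{i}\omega\xi$, where $D$ has the entries $d_k:=\re((A_{KK}\xi)_k/\xi_k)$.

The eigenvalue equations form a recurrence $(\xi_k,\xi_{k+1})\mapsto(\xi_{k-1},\xi_k)$. Its transfer matrix around the cycle has determinant $\prod_k\gamma_k\neq1$, so it is not the identity. Hence the eigenspace is one-dimensional. The adjugate of $\mathrm{i}\omega I+D-A_{KK}$ is then nonzero, and its columns are multiples of $\xi$. So one of its diagonal entries, say the $k$th, is nonzero. Changing $d_k$ by $\delta$ changes the characteristic polynomial $\chi$ into $\chi+\delta\chi_k$, where $\chi_k(\mathrm{i}\omega)\neq0$. For small $\delta\neq0$, the roots near $\mathrm{i}\omega$ are simple, since the critical points of $\chi/\chi_k$ are isolated. They have eigenvectors close to $\xi$.

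The following statement therefore holds for $Z=K$: for some real diagonal $D$, the matrix $A_{ZZ}-D$ has an algebraically simple nonreal eigenvalue $\zeta$ with an eigenvector satisfying $\re\xi>0$. We enlarge $Z$ one node at a time. By irreducibility, some $j\notin Z$ has a nonzero row $\nu:=A_{jZ}$.

We may assume that $\nu\xi\neq0$. Otherwise $\nu=y^T(\zeta I+D-A_{ZZ})$ for some $y\neq0$, and by simplicity we can choose $y$ with $y^T\xi=0$. Differentiating the eigenvalue equation gives $\partial(\nu\xi)/\partial d_k=-y_k\xi_k$. This is nonzero for some $k$, so a small change of $d_k$ makes $\nu\xi\neq0$. After multiplying $\xi$ by a complex number close to $1$, we also have $\re(\nu\xi)\neq0$.

Give node $j$ the entry $d_j=1/t$, where $t$ is small and has the sign of $\re(\nu\xi)$. The eigenvalue equations on $Z\cup\{j\}$ become
\[
\xi_j=\frac{t\,\nu\xi_Z}{1+t\zeta},\qquad\Big(\zeta I+D-A_{ZZ}-\frac{t\,A_{Zj}\nu}{1+t\zeta}\Big)\xi_Z=0.
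\]
By the implicit function theorem, the simple root $\zeta$ and the vector $\xi_Z$ persist for small $t$, and $\re\xi_j>0$. This completes the induction. Finally, we add $(\re\zeta)I$ to $D$ and take complex conjugates if necessary.
\end{proof}

\section{A trap for the method and the convergence criterion}\label{sec:trap}
We first build a \textit{gate}. This is a box that trajectories enter near the lower corner, with a fixed tolerance, and leave near the upper corner, with an error as small as we wish. Inside it, firm $b$ acts as a slow clock while the other firms forget their initial errors. The idea of closing an orbit through a slow attracting passage goes back to the saddle-node loop studied by Shilnikov \cite{Shilnikov1963}. Here it must be realized with a prescribed matrix and one scalar function per firm.

\begin{lemma}\label{le:gate}
Let $A$ be as in Lemma \ref{le:signs}. There are vectors $\ell<u$, a number $r_0>0$ and piecewise continuous functions $\psi_i^\eta$, $0<\eta\leq1$, with the following properties.
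\begin{itemize}
\item[a)] The function $\psi_i^\eta$ is bounded on $[\ell_i,u_i]$ uniformly in $\eta$. Near $\ell_i$ and $u_i$ it is continuous and independent of $\eta$. Moreover, $A\ell-\psi^\eta(\ell)>0$ and $Au-\psi^\eta(u)>0$.
\item[b)] For each $\delta>0$ there are $\eta$ and $T_\eta$ such that every solution of $\dot X\in AX-\psi^\eta(X)$ with $X(0)>\ell$ and $\norm{X(0)-\ell}\leq r_0$ comes within $\delta$ of $u$ by time $T_\eta$, and satisfies $\ell<X<u$ until then.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S':=S\setminus\{b\}$ and $M:=\diag(\lambda_i)_{i\in R}-A_{RR}$. Since $\lambda_i\geq10a$, the rows of $M$ are diagonally dominant with margin $9a$. By \eqref{eq:pq}, $\norm{q}=1$ and $\norm{q_R}\leq1/10$. Define $\bar X$ by $\bar X_S=-\one$ and $M\bar X_R=A_{RS}\bar X_S-p_R$, and set
\[
H_0:=(\norm{\bar X}+1)e^{2a+1},\qquad H:=2H_0+1.
\]

\textit{Step 1: the outgoing curve.} We construct a curve $Y(t)$, $t\geq0$, with $Y(0)=Hq$. We prescribe $Y_S$ and let $Y_R$ solve $\dot Y_R=A_{RS}Y_S-MY_R$. At first, take $Y_b=H+t$ and $Y_{S'}=0$. If this went on forever, $\dot Y$ would tend to $q$, and the derivative of $(AY)_i$ would tend to $(Aq)_i>0$ for $i\in S'$. So there is a time $T$ such that, for each $i\in S'$, the function $(AY)_i$ has a positive derivative at $T$, and $(AY(T))_i$ exceeds $aH$ and all its earlier values.

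After time $T$, continue $Y_S$ as a twice continuously differentiable curve with $\dot Y_S>0$. We require that $Y_i(t)=(t-T)^3$ for $i\in S'$ and $t$ slightly larger than $T$, and that $\dot Y_S=p_S$ for large $t$. Then $\dot Y\to p>0$. Fix $P\geq aH+1$ with $P>\norm{AY(t)}$ on $[0,T]$.

\textit{Step 2: the functions.} Define
\[
\begin{aligned}
\psi_i^\eta(s)&:=\lambda_is&&(i\in R),\\
\psi_i^\eta(-1+tp_i)&:=(A(\bar X+tp))_i-p_i&&(i\in S,\ t<0),\\
\psi_i^\eta(s)&:=-P&&(i\in S,\ -1<s<0),\\
\psi_b^\eta(s)&:=(Aq)_b\,s-\eta&&(0<s<H),\\
\psi_i^\eta(Y_i(t))&:=(AY(t))_i-\dot Y_i(t)&&(i=b,\ t>0,\text{ or }i\in S',\ t>T).
\end{aligned}
\]
The half-line $\bar X+tp$, $t<0$, and the curve $Y$ are solutions. For $i\in S'$, the function $\psi_i^\eta$ jumps upwards at $0$, to the value $(AY(T))_i>aH$. It is increasing just to the right of $0$, because $(AY(t))_i-3(t-T)^2$ increases near $T$, and it is locally Lipschitz on $(0,\infty)$.

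Put $\ell:=\bar X-Lp$ and $u:=Y(L)$. We take $L$ so large that $\dot Y(L)>0$ and the open box $\{\ell<X<u\}$ contains $[-H,H]^n$ and all $Y(t)$ with $0\leq t<L$. Then a) holds. We now follow a solution $X$ as in b).

\textit{Step 3: arrival.} The system is affine while $X_S<-\one$. If $r_0$ is small, $X$ therefore follows the half-line with positive velocity and comes close to $\bar X$. At $\bar X$, all admissible velocities have positive components in $S$. By (F2), $X$ reaches a point with $-\one<X_S<0$ and $\norm{X-\bar X}\leq1$. This fixes $r_0$, independently of $\eta$.

From that moment until $X_b=H$, we have $\norm{X}\leq H$. Indeed, a coordinate in $R$ of largest absolute value cannot move away from $0$. While $\norm{AX}\leq aH$, a coordinate in $S$ rises through $(-1,0)$ with speed at least $1$, and a coordinate in $S'$ cannot pass $0$. Moreover, $\max\{1,\norm{X}\}$ can grow only through $X_b>0$, at a relative rate of at most $2a+1$. So one unit of time later,
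\[
X_{S'}=0,\qquad X_b\geq0,\qquad\norm{X}\leq H_0.
\]
The first two relations persist until $X_b=H$. We reset the time to $0$.

\textit{Step 4: waiting.} The vector $E:=X-X_bq$ vanishes on $S$, and $\dot E_R=-ME_R-q_R\dot X_b$. For $0<X_b<H$ we have $\dot X_b=\eta+(AE)_b$. Almost everywhere on $\{X_b=0\}$ we have $0=\dot X_b\geq\eta+(AE)_b$. In both cases,
\begin{equation}\label{eq:clock}
|\dot X_b|\leq\eta+a\norm{E},\qquad\dot X_b\geq\eta-a\norm{E}.
\end{equation}
Diagonal dominance gives $\frac{d}{dt}\norm{E}\leq-9a\norm{E}+|\dot X_b|/10\leq-8a\norm{E}+\eta/10$. Hence
\begin{equation}\label{eq:forget}
a\norm{E(t)}\leq2aH_0e^{-8at}+\eta/80.
\end{equation}
By \eqref{eq:clock} and \eqref{eq:forget}, $\eta t/2-H_0/4\leq X_b(t)\leq2H_0+2\eta t$. So $X_b$ reaches $H$ at a time between $1/(2\eta)$ and $3H/\eta$. For small $\eta$, \eqref{eq:forget} gives $a\norm{E}<\eta/2$ at that time. The velocity of $X_b$ is then positive on both sides of $H$, so $X_b$ crosses $H$, at a point with $\norm{X-Y(0)}<\eta/(2a)$.

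\textit{Step 5: departure.} Reset the time again. While $X$ is close to $Y$, we have $X_{S'}>-\one$. We also have $X_b>H$, since the velocity just above $H$ is close to $1$. On bounded parts of these ranges, each $\psi_i^\eta$ is independent of $\eta$ and becomes nondecreasing after adding a linear function. Thus $\frac{d}{dt}\norm{X-Y}_2^2$ is at most a constant times $\norm{X-Y}_2^2$. By Gronwall's inequality, $X-Y=O(\eta)$ on $[0,L]$. Choose $L'<L$ with $\norm{Y(L')-u}<\delta/2$. For small $\eta$, $X$ stays in the open box on $[0,L']$ and $\norm{X(L')-u}<\delta$. This proves b).
\end{proof}

Next we place a small copy of the gate on the periodic orbit of Lemma \ref{le:oscillation}.

\begin{lemma}\label{le:loop}
Let $A$ be a minimal mixed matrix. There are piecewise continuous functions $\Psi_i$, linear outside a bounded interval, a closed cube $Q$ and times $0<T_1<T_2$ with the following property. Every solution of $\dot x\in Ax-\Psi(x)$ that starts in $Q$ leaves $Q$ and then returns to the interior of $Q$ at some time in $[T_1,T_2]$.
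\end{lemma}

\begin{proof}
We use the signs of Lemma \ref{le:signs}. The curve $z(t):=\im(\xi e^{\mathrm{i}\omega t})$ solves $\dot z=(A-D)z$ and has period $\Theta:=2\pi/\omega$. Its initial velocity $w:=\omega\re\xi$ is positive. Put $w_*:=\min_iw_i$. For small $\rho>0$, let $X:=(x-z(0))/\rho$ and $I_i:=z_i(0)+\rho[\ell_i,u_i]$, and define
\[
\Psi_i(x_i):=\begin{cases}(Az(0))_i+\rho\,\psi_i^\eta(X_i),&x_i\in\operatorname{int}I_i,\\ d_ix_i,&x_i\notin I_i.\end{cases}
\]
In the variable $X$, coordinate $i$ obeys the system of Lemma \ref{le:gate} when $\ell_i<X_i<u_i$, and
\begin{equation}\label{eq:outside}
\dot X_i=w_i/\rho+((A-D)X)_i\qquad\text{when }X_i\notin[\ell_i,u_i].
\end{equation}
Inside $I_i$ we have $\Psi_i(x_i)-d_ix_i=w_i+O(\rho)$. For small $\rho$, all values of $\Psi_i(x_i)-d_ix_i$ therefore lie in $[0,2w_i]$. Let $Q:=\{x~|~\norm{X-u-w}\leq w_*/2\}$. We choose $\rho$ first and $\eta$ last. By Lemma \ref{le:gate} a), the constants in $O(\cdot)$ below do not depend on $\eta$.

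\textit{The round trip.} On $[0,\Theta]$, the sinusoid $z_i$ takes the value $z_i(0)$ only at $0$, at $\Theta$ and at one time $t_i$, where $\dot z_i(t_i)=-w_i$. Choose a small $\tau>0$ and then $\varepsilon_0>0$ such that the following hold for all small $\rho$, whenever $0\leq t\leq\Theta+\tau$ and $\norm{x-z(t)}\leq\varepsilon_0$:
\begin{itemize}
\item if $t$ is within $\tau$ of $0$ or $\Theta$, then $((A-D)x)_i\geq w_i/2$;
\item if $t$ is within $\tau$ of $t_i$, then $((A-D)x)_i\leq-w_i/2$;
\item if $t$ is at distance at least $\tau$ from these three times, then $x_i$ and $z_i(t)$ lie outside $I_i$, on the same side.
\end{itemize}
A solution starting in $Q$ has $x(0)=z(0)+O(\rho)$, with each $x_i(0)$ above $I_i$. Let $t^*$ be the first time in $[\Theta-\tau,\Theta+\tau]$ at which some $x_i$ lies in $I_i$, or $\Theta+\tau$ if there is none. Before $t^*$, and while $\norm{x-z}\leq\varepsilon_0$, the coordinate $x_i$ can be in $I_i$ only near the time $t_i$. There $\dot x_i\leq-w_i/2$, so it spends a time $O(\rho)$ in $I_i$. Gronwall's inequality now gives $\norm{x-z}=O(\rho)<\varepsilon_0$ on all of $[0,t^*]$.

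Each $x_i$ is below $I_i$ at time $\Theta-\tau$, and it would be above $I_i$ at time $\Theta+\tau$ if $t^*=\Theta+\tau$. Hence some coordinate does reach its interval at $t^*$. It follows that $t^*=\Theta+O(\rho)$, $X(t^*)=O(1)$ and $X(t^*)\leq\ell$.

\textit{The entrance.} By \eqref{eq:outside}, a coordinate below $\ell_i$ rises with speed at least $w_*/(2\rho)$. Inside $(\ell_i,u_i)$ its speed is $O(1)$. After a further time $O(\rho)$, we therefore have $X\geq\ell$ and $\norm{X-\ell}=O(\rho)$. Near $\ell$ all velocities are positive. So, for small $\rho$, the solution next satisfies $X>\ell$ and $\norm{X-\ell}\leq r_0$.

\textit{The exit.} Suppose that $X>u$ and $\norm{X-u}<w_*/4$. By \eqref{eq:outside}, during the next $\rho$ units of time $X$ increases by $w+O(\rho)$. For small $\rho$ it thus arrives in the interior of $Q$. We now fix $\rho$.

At $X=u$ all admissible velocities are positive, and near $u$ the system does not depend on $\eta$. By (F2), there is $\delta>0$ such that every solution coming within $\delta$ of $u$ reaches a point with $X>u$ and $\norm{X-u}<w_*/4$. We take the $\eta$ that Lemma \ref{le:gate} b) provides for this $\delta$. The gate then carries every solution from the entrance to the exit. The total time lies between $T_1:=\Theta/2$ and a constant $T_2$.
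\end{proof}

\begin{definition}\label{de:trap}
A \textit{trap} for the slopes $(\beta_{ij})$ consists of a box $C$, costs $h$, nonempty open sets $\mathcal{A}\subset\R^n$ and $\mathcal{X}\subset C$, and numbers $\varepsilon,\bar c>0$ such that
\[
r(x^k)\geq\varepsilon\quad\text{for all }k\geq0
\]
whenever $\alpha\in\mathcal{A}$, $x^0\in\mathcal{X}$ and step $k$ uses any parameter $c_k\in(0,\bar c]$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{th:main}
Let the slopes $(\beta_{ij})$ in \eqref{eq:profit} be given, and let $A=-\tilde B$. The following statements are equivalent:
\begin{itemize}
\item[a)] Every component of $A$ is potential or cooperative.
\item[b)] For every box $C$, all costs with Lipschitz derivatives and every $x^0\in C$, we have $\lim_{c\downarrow0}\inf_kr(x^k)=0$ for almost every $\alpha$.
\item[c)] There is no trap.
\end{itemize}
If $A$ is irreducible, they are also equivalent to:
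\begin{itemize}
\item[d)] For all $C$, $\alpha$ and twice continuously differentiable costs satisfying \eqref{eq:inward}, and for every sufficiently small $c$, we have $r(x^k)\to0$ for almost every $x^0\in C$.
\end{itemize}
If a) fails, there is a trap with $C$ in the positive orthant, positive prices and increasing polynomial costs, in which \eqref{eq:inward} holds. For a given $A$, its costs can be taken concave once the own-price slopes $\beta_{ii}$ are large enough.
\end{theorem}

\begin{proof}
Proposition \ref{pro:generic} shows that a) implies b), and b) clearly implies c). For irreducible $A$, Proposition \ref{pro:irreducible} shows that a) implies d). A trap satisfying \eqref{eq:inward} contradicts both c) and d). It remains to build one when a) fails.

In that case $A$ has a minimal mixed principal submatrix $A_{UU}$. Apply Lemma \ref{le:loop} to it, and let $F(x):=A_{UU}x-\Psi(x)$. Let $\Gamma$ be the set of points that solutions starting in $Q$ reach by time $T_2$. It is compact by (F1). Every solution starting in $Q$ leaves and reenters $Q$ forever, so it stays in $\Gamma$ and is not eventually constant. Hence $0\notin F(x)$ for $x\in\Gamma$, since otherwise a solution could stop at $x$. Because the graph of $F$ is closed, there is $\varepsilon\in(0,1/2)$ such that
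\begin{equation}\label{eq:away}
\norm{v}\geq2\varepsilon\quad\text{whenever }v\in F(x)\text{ and }x\text{ is within }2\varepsilon\text{ of }\Gamma.
\end{equation}

There is $\kappa\in(0,\varepsilon)$ such that every $\kappa$-solution starting in $Q$ stays within $\varepsilon/2$ of $\Gamma$ on $[0,T_2]$ and lies in $Q$ at some time in $[T_1,T_2]$. Otherwise (F1) would give a solution from $Q$ that leaves $\Gamma$ or avoids the interior of $Q$ during $[T_1,T_2]$. By repetition, such a $\kappa$-solution stays within $\varepsilon/2$ of $\Gamma$ forever. The same holds for one defined on a bounded interval, since it can be continued by an exact solution.

For $i\in U$, let $[y_i^-,y_i^+]$ contain the $i$th projection of $\Gamma$, and put $C_i:=[y_i^--2,y_i^++2]$. Replace the jumps of $\Psi_i$ by steep linear pieces. Modify the result outside $[y_i^--1,y_i^++1]$ so that it is very negative at $\min C_i$ and very positive at $\max C_i$. Then approximate it uniformly on $C_i$ by a polynomial $\psi_i$. For $i\notin U$, let $C_i$ be a short interval centered at $0$, and let $\psi_i$ be linear with a large slope. In this way we can ensure, for all $\alpha$ near $0$, that \eqref{eq:inward} holds strictly, and that $(x_U,g_U(x))$ is within $\kappa/2$ of the graph of $F$ whenever $x\in C$ and $x_U$ is within $\varepsilon$ of $\Gamma$.

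Let $\mathcal{X}$ be the set of interior points of $C$ with $x_U$ in the interior of $Q$, and let $x^0\in\mathcal{X}$. Join the points $x_U^k$ by a polygon with time steps $c_k\leq\bar c$. If $\bar c$ is small, the projection in \eqref{eq:step} is inactive on $U$ while the polygon is within $\varepsilon$ of $\Gamma$. Its slopes are then $g_i(x^k)/(1+2c_k\beta_{ii})$, so it is a $\kappa$-solution. It therefore never leaves the $\varepsilon/2$-neighbourhood of $\Gamma$. By \eqref{eq:away}, $\norm{g_U(x^k)}\geq\varepsilon$. Each $x_i^k$ with $i\in U$ is at distance more than $1$ from the ends of $C_i$, so $r(x^k)\geq\varepsilon$.

Finally, translate $C$ and the $\psi_i$ so that $C$ lies in the positive orthant. The resulting constants are absorbed in $\alpha$. Define $h_i$ by $h_i'(s)=\psi_i(s)-2\beta_{ii}s$. Adding one large constant to both $\alpha_i$ and $h_i'$ leaves $g$ unchanged, and makes the prices positive and the costs increasing on $C$. The derivatives $\psi_i'$ do not depend on the $\beta_{ii}$, and $h_i$ is concave on $C_i$ as soon as $2\beta_{ii}\geq\max_{C_i}\psi_i'$.
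\end{proof}

The construction also gives a converse to the classical theorems in continuous time.

\begin{corollary}\label{co:ode}
Let $A$ be irreducible with zero diagonal. The following statements are equivalent:
\begin{itemize}
\item[a)] $A$ is potential or cooperative.
\item[b)] For all continuously differentiable $\psi_i:\R\to\R$, almost every initial point whose forward trajectory under $\dot x=Ax-\psi(x)$ is bounded has only equilibria as limit points.
\end{itemize}
\end{corollary}

\begin{proof}
If $A$ is potential, a function of the form \eqref{eq:Phi} increases strictly along nonconstant trajectories, which gives b). If $A$ is cooperative, we use Hirsch's theorem \cite{Hirsch1985}. It states that b) holds for every continuously differentiable vector field on $\R^n$ whose Jacobian is everywhere irreducible and nonnegative off the diagonal. If $A$ is mixed, take the polynomials $\psi_i$ of the last proof, before the translation. The box $C$ is forward invariant. The $U$-part of a trajectory from $\mathcal{X}$ is a $\kappa$-solution, so its speed stays at least $\varepsilon$.
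\end{proof}

\begin{remark}
Condition a) of Theorem \ref{th:main} can be tested with $O(n^2)$ arithmetic operations. In each component, one propagates the weights $\pi_i$ or the signs $\sigma_i$ along a spanning tree and checks the remaining entries. The theorem concerns small parameters and arbitrary costs. It gives no bound on $\bar c$, or on the curvature of the costs that a trap needs.
\end{remark}

\section{Examples}\label{sec:examples}
\noindent{\it Example 1. }
Let $n\geq3$, and let all products be substitutes, so that $\beta_{ij}>0$ for all $i,j$. Then $A$ is irreducible. It is not cooperative, since its triangles are negative. By Theorem \ref{th:main}, there is no trap if and only if
\[
\beta_{ij}\beta_{jk}\beta_{ki}=\beta_{ji}\beta_{kj}\beta_{ik}\quad\text{for all distinct }i,j,k.
\]
The homogeneous model of \cite{Quoc2011} satisfies these identities. If a single cross-price slope of that model is changed, by however little, it admits a trap.

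\vskip 0.2cm
\noindent{\it Example 2. }
Take a homogeneous triopoly, with $a_{ij}=-1$ for distinct $i,j\in\{1,2,3\}$. Attach a loop of complements to firm $3$ by setting $a_{43}=a_{54}=a_{35}=1$, and let all other entries be zero. This matrix is irreducible and has a one-way arc and a negative triangle. It is mixed and so admits a trap.

However, for every real diagonal $D$, the largest real part of the eigenvalues of $A-D$ is itself an eigenvalue. After a shift of $D$, it suffices to show that if no real eigenvalue is nonnegative, then no eigenvalue has nonnegative real part. Let $Z=\{1,2,3\}$ and
\[
N(s):=sI+D_{ZZ}-A_{ZZ}-\frac{\diag(0,0,1)}{(s+d_4)(s+d_5)}.
\]
Then $\det(sI+D-A)=(s+d_4)(s+d_5)\det N(s)$. For real $s>s_0:=\max\{-d_4,-d_5\}$, the matrix $N(s)$ is symmetric. It is positive definite for large $s$, and its last diagonal entry tends to $-\infty$ as $s\downarrow s_0$. So there is a real eigenvalue larger than $s_0$. If no real eigenvalue is nonnegative, it follows that $d_4,d_5>0$ and that $N(0)$ is positive definite. For $\re s\geq0$ we have $|(s+d_4)(s+d_5)|\geq d_4d_5$. The Hermitian part of $N(s)$ therefore dominates $N(0)$, and $N(s)$ is nonsingular.

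Every Jacobian of $g$ has the form $A-D$. In this market, then, a stationary point of $\dot x=g(x)$ cannot lose stability through a pair of nonreal eigenvalues alone, whatever the costs are. The method nevertheless fails on an open set of data.

\end{document}
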